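# From Linear Independence to Laplace: A Short Proof that Mamba Represents Add-β Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Bondaschi et al. (2026) proved that MambaZero, a simplified single-layer Mamba, exactly represents the Laplacian smoothing estimator for first-order Markov chains on $S$ states, with embedding dimension $2S$. Their proof designs the weights coordinate by coordinate. We replace that design by a dimension count: start from any full-rank readout, and embed the tokens as linearly independent preimages of the smoothing vector. The proof takes two short paragraphs and works in every dimension $d\ge 2S-1$. The same argument gives an arbitrarily accurate approximation with $d=S$, which previously had a separate and much longer proof for $S=2$ only.

## 1 Introduction

Selective state space models such as Mamba (Gu and Dao, 2023; Dao and Gu, 2024) summarize their context in a state of fixed size. Random Markov chains offer a precise test of what such a state can compute, because the optimal in-context predictor is known. It counts the transitions out of the current token, adds $\beta$ to each count, and normalizes.

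The main theorem of Bondaschi et al. (2026) says that one simplified Mamba layer computes this predictor exactly. The obstacle is the residual connection. A token's embedding has to identify the token to the recurrent block. It also feeds directly into the output, where it should add only the constant $\beta$. The original proof meets both demands by interleaving two sets of coordinates and tailoring the weights to them. This leads to our question:

> **Can the theorem be proved without designing the weight matrices?**

It can, because both demands are conditions on the embeddings alone. Our contributions are as follows:

- We prove the theorem from a single identity and a dimension count, for any full-rank readout and any $d\ge 2S-1$ (Sec. 3.1).
- We derive the binary approximation theorem of Bondaschi et al. from the same identity, and extend it to every alphabet size (Sec. 3.2).

### 1.1 Related Work

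Edelman et al. (2024) studied in-context learning of random Markov chains by transformers, and Bondaschi et al. (2026) carried this setting over to Mamba. Their Theorem 1 is the result reproved here, and their App. C.2 is the only earlier proof of it that we know. We keep its counting mechanism: the state does not decay, and one convolution delays its input by a step.

That mechanism is also familiar from associative recall. Shifted keys appear in H3 (Fu et al., 2023), and the unrolled recurrence is a form of linear attention (Katharopoulos et al., 2020; Dao and Gu, 2024). Koren et al. (2026) obtain the sum in Eq. (1) below from a simplified Mamba that has no residual connection and does no smoothing. For transformers, D'Angelo et al. (2026) obtain pseudo-counts from the embedding of an extra beginning-of-sequence token. Our contribution lies in how the residual connection and the smoothing are handled. The proofs below invoke no result from these papers.

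## 2 Problem setup

The alphabet is $\mathcal X=\{1,\dots,S\}$, and $x_1^t=(x_1,\dots,x_t)$. We write $\boldsymbol\delta_1,\dots,\boldsymbol\delta_S$ for the standard basis of $\mathbb R^S$ and $\mathbf 1$ for their sum. Logarithms are natural, and $\mathrm{softplus}(z)=\log(1+\exp z)$.

### 2.1 Optimal estimator: Laplacian smoothing

For a sequence $x_1^t$, let

$$
\mathbf n_t=\sum_{s=2}^{t}\boldsymbol\delta_{x_s}\,\langle\boldsymbol\delta_{x_{s-1}},\boldsymbol\delta_{x_t}\rangle . \tag{1}
$$

Its $j$-th entry counts the transitions from the current token $x_t$ to $j$. For $\beta>0$, the Laplacian or add-$\beta$ estimator is

$$
\mathbb P^{(1)}_\beta(\cdot\mid x_1^t)=\frac{\mathbf n_t+\beta\mathbf 1}{\|\mathbf n_t+\beta\mathbf 1\|_1}.
$$

This is the Bayes predictor for a first-order chain with a uniform initial state and independent $\mathrm{Dir}(\beta\mathbf 1)$ transition rows. Our statements hold for every sequence, so we need only the formula.

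### 2.2 MambaZero architecture

We use the MambaZero model of Bondaschi et al. (2026, Sec. 4.1). As in their theorem, the state size is $N=S$, the expansion factor is $e=1$, and the convolution window is $w=2$.

Token $i$ has an embedding $\mathbf e_i\in\mathbb R^d$, and $\mathbf x_t=\mathbf e_{x_t}$. The input-dependent terms are

$$
\begin{aligned}
\Delta_t&=\mathrm{softplus}(\langle\mathbf w_\Delta,\mathbf x_t\rangle+b_\Delta), & a_t&=\exp(-a\Delta_t),\\
\tilde{\mathbf x}_t&=\Delta_t\,\mathrm{conv}_X(W_X\mathbf x)_t, & \mathbf b_t&=\mathrm{conv}_B(W_B\mathbf x)_t, & \mathbf c_t&=\mathrm{conv}_C(W_C\mathbf x)_t .
\end{aligned}
$$

Starting from $H_0=0$, the model computes

$$
H_t=a_tH_{t-1}+\tilde{\mathbf x}_t\mathbf b_t^\top,\qquad
\mathrm{logit}_t=W_\ell(\mathbf x_t+W_oH_t\mathbf c_t),\qquad
\mathbb P_{\boldsymbol\theta}(\cdot\mid x_1^t)=\frac{\mathrm{logit}_t}{\|\mathrm{logit}_t\|_1}.
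$$

Here $a\ge0$, $W_X,W_o\in\mathbb R^{d\times d}$ and $W_B,W_C,W_\ell\in\mathbb R^{S\times d}$. We call $W_\ell$ the *readout*. Each convolution has the form $\mathrm{conv}(\mathbf z)_t=D^{(0)}\mathbf z_{t-1}+D^{(1)}\mathbf z_t$, with its own diagonal matrices and with $\mathbf z_0=\mathbf 0$. In particular, it can be the *identity* $\mathbf z_t$ or the *delay* $\mathbf z_{t-1}$. The symbol $\boldsymbol\theta$ collects all the parameters, including the embeddings.

## 3 How linear independence yields the Laplacian estimator

### 3.1 Main theorem: Exact representation with any readout

**Theorem 1.** *Let $\beta>0$ and $d\ge 2S-1$. MambaZero with $N=S$, $e=1$ and $w=2$ has parameters $\boldsymbol\theta$ such that, for every sequence and every $t\ge1$,*

$$
D_{\rm KL}\Big(\mathbb P^{(1)}_\beta(\cdot\mid x_1^t)\,\Big\|\,\mathbb P_{\boldsymbol\theta}(\cdot\mid x_1^t)\Big)=0 .
$$

*The readout $W_\ell$ may be any matrix of rank $S$.*

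**Remark.** Taking $d=2S$ gives Theorem 1 of Bondaschi et al. (2026).

#### 3.1.1 Key mechanism and proof

**Main idea.** Any linearly independent embeddings let the block count. We can therefore choose them so that the residual connection supplies the smoothing.

*Proof.* Fix $W_\ell$ of rank $S$.

**Counting.** Let $\mathbf e_1,\dots,\mathbf e_S$ be linearly independent. A linear map can be prescribed freely on these vectors, and $W_\ell$ is onto. So there are $W_B,W_C,W_X$ with

$$
W_B\mathbf e_i=W_C\mathbf e_i=W_\ell W_X\mathbf e_i=\boldsymbol\delta_i\qquad(i\in\mathcal X).
$$

Set $W_o=I$, and make $a_t=\Delta_t=1$ by taking $a=0$, $\mathbf w_\Delta=\mathbf 0$ and $b_\Delta=\mathrm{softplus}^{-1}(1)$. Let $\mathrm{conv}_B$ be the delay and the other two convolutions the identity. Then $W_\ell H_t=\sum_{s=2}^t\boldsymbol\delta_{x_s}\boldsymbol\delta_{x_{s-1}}^\top$ and $\mathbf c_t=\boldsymbol\delta_{x_t}$, so by Eq. (1),

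$$
\mathrm{logit}_t=W_\ell\,\mathbf e_{x_t}+\mathbf n_t . \tag{2}
$$

**Smoothing.** The solutions of $W_\ell\mathbf v=\beta\mathbf 1$ form an affine subspace of dimension $d-S$ that misses the origin. Their linear span thus has dimension $d-S+1\ge S$. Take $S$ linearly independent solutions as the embeddings. Eq. (2) becomes $\mathrm{logit}_t=\beta\mathbf 1+\mathbf n_t$, which normalizes to $\mathbb P^{(1)}_\beta(\cdot\mid x_1^t)$. ∎

**Example.** For $d=2S$, one can take $W_\ell=[\,I\ \ 0\,]$ and $\mathbf e_i=(\beta\mathbf 1,\boldsymbol\delta_i)$.

**Comparison with the original proof.** Bondaschi et al. place one-hot embeddings on the odd coordinates and build a matrix that shifts them to the even ones. They expand the logit over all $S^2$ transition types and a first-token term, and discard the terms that vanish. They then design a readout that treats odd and even coordinates differently.

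The proof above needs no splitting of coordinates, shift matrix, expansion over transition types, or designed readout. Their weights are one instance of it, so the simplification is in the argument and the underlying circuit is the same.

### 3.2 Dimension reduction for every state space

Theorem 4 of Bondaschi et al. (2026) approximates the estimator with $d=2$ when $S=2$. Its proof uses a second construction, with four constraints on the convolution kernels, a relation between the binary transition counts, and cases on the first and last tokens. Since Eq. (2) holds for any independent embeddings, we need only change the embeddings.

**Theorem 2.** *Let $\beta,\epsilon>0$. MambaZero with $d=N=S$, $e=1$ and $w=2$ has parameters $\boldsymbol\theta$ such that, for every sequence and every $t\ge1$,*

$$
D_{\rm KL}\Big(\mathbb P^{(1)}_\beta(\cdot\mid x_1^t)\,\Big\|\,\mathbb P_{\boldsymbol\theta}(\cdot\mid x_1^t)\Big)\le\epsilon .
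$$

*Proof.* Take $W_\ell=I$ and $\mathbf e_i=\beta\mathbf 1+\beta\epsilon\,\boldsymbol\delta_i$. These vectors are independent, being the columns of the positive definite matrix $\beta(\mathbf 1\mathbf 1^\top+\epsilon I)$. By Eq. (2),

$$
\mathrm{logit}_t=(\mathbf n_t+\beta\mathbf 1)+\beta\epsilon\,\boldsymbol\delta_{x_t}.
$$

Adding the last term lowers no entry and multiplies the $L_1$ norm by at most $1+\epsilon$. Hence $\mathbb P^{(1)}_\beta\le(1+\epsilon)\,\mathbb P_{\boldsymbol\theta}$ entrywise, and the divergence is at most $\log(1+\epsilon)\le\epsilon$. ∎

**Exactness in lower dimension.** With a token-dependent $\Delta_t$, exact representation is also possible at $d=2S-2$. In the binary case this removes the error at $d=2$ altogether. The argument is in App. A and is not needed for Theorems 1 and 2.

## 4 Conclusion

MambaZero can represent Laplacian smoothing as soon as its embeddings are linearly independent and a full-rank readout sends each of them to $\beta\mathbf 1$. A dimension count provides such embeddings for $d\ge2S-1$, and relaxing the second condition slightly allows $d=S$. These results concern representation for first-order chains. We have not addressed higher orders, training dynamics, or the least dimension that permits exactness for general $S$.

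## A Exact representation with $d=2S-2$

**Theorem 3.** *Let $S\ge2$ and $\beta>0$. MambaZero with $d=2S-2$, $N=S$, $e=1$ and $w=2$ has parameters $\boldsymbol\theta$ such that $\mathbb P_{\boldsymbol\theta}(\cdot\mid x_1^t)=\mathbb P^{(1)}_\beta(\cdot\mid x_1^t)$ for every sequence and every $t\ge1$.*

The proof uses the fact that entries into a state alternate with exits from it. Bondaschi et al. use the same fact in their binary construction.

*Proof.* Let $W_\ell=[\,I\ \ 0\,]$. The dimension count of Sec. 3.1.1 gives $S-1$ independent vectors $\mathbf e_2,\dots,\mathbf e_S$ with $W_\ell\mathbf e_i=\beta\mathbf 1$. Choose $\mathbf e_1$ with $W_\ell\mathbf e_1=\beta\mathbf 1-\boldsymbol\delta_1$. This image is not a multiple of $\mathbf 1$, so all $S$ embeddings are independent.

Choose the other parameters as in the counting step, with $W_X\mathbf e_i=(\boldsymbol\delta_i,\mathbf 0)$, and make two changes:

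1. Using independence, choose $\mathbf w_\Delta$ so that $\Delta_s=\tfrac12$ when $x_s=1$, and $\Delta_s=1$ otherwise.
2. In the first coordinate only, let $\mathrm{conv}_X$ output $2z_s-z_{s-1}$ and let $\mathrm{conv}_B$ output $z_s+z_{s-1}$.

With $x_0$ a dummy symbol outside $\mathcal X$, each step $s\ge1$ falls in one row of this table:

| $x_{s-1}$ | $x_s$ | $W_\ell\tilde{\mathbf x}_s$ | first entry of $\mathbf b_s$ |
|---|---|---|---|
| $1$ | $1$ | $\tfrac12\boldsymbol\delta_1$ | $2$ |
| $1$ | $\ne1$ | $\boldsymbol\delta_{x_s}-\boldsymbol\delta_1$ | $1$ |
| $\ne1$ | $1$ | $\boldsymbol\delta_1$ | $1$ |
| $\ne1$ | $\ne1$ | $\boldsymbol\delta_{x_s}$ | $0$ |

Unrolling the recurrence gives

$$
\mathrm{logit}_t=W_\ell\mathbf e_{x_t}+\sum_{s=1}^tW_\ell\tilde{\mathbf x}_s\,\langle\mathbf b_s,\boldsymbol\delta_{x_t}\rangle .
$$

If $x_t\ne1$, only the steps with $x_{s-1}=x_t$ contribute. Each contributes $\boldsymbol\delta_{x_s}$ by the last two rows, so the sum is $\mathbf n_t$.

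If $x_t=1$, the sum is $\mathbf n_t+(r_3-r_2)\boldsymbol\delta_1$, where $r_k$ counts the steps $s\le t$ in row $k$. Row 3 begins a run of 1s and row 2 ends one. Exactly one run is unfinished at time $t$, so $r_3-r_2=1$. The extra $\boldsymbol\delta_1$ cancels the $-\boldsymbol\delta_1$ in $W_\ell\mathbf e_1$.

In both cases $\mathrm{logit}_t=\beta\mathbf 1+\mathbf n_t$. ∎
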